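# Learning Time of Variable-Structure Stochastic Automata in Zero-Sum Games with Successive Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long stochastic automata need to learn an $N$ person zero-sum game whose players acquire dominant strategies one after another. The number $N\ge3$ is fixed, each dominance has a small margin $\delta$, and each player starts from the uniform distribution on $r\ge1/\delta$ strategies. The reinforcement schemes are those whose mean motion is a nonnegative multiple of the replicator field, such as linear reward-inaction.

With a common learning rate, the worst-case number of plays is $r^{\Theta(\delta^{-(N-1)})}$. With separate preassigned rates and an unknown order of dominance, the best success probability is a staircase whose heights are given by the Eulerian numbers. For three players, $r=\lceil1/\delta\rceil$ and $\exp(\delta^{-\alpha})$ plays, its limit as $\delta\to0$ is $1/6$, $5/6$ or $1$ according as $0<\alpha<1$, $1<\alpha<2$ or $\alpha>2$. For any fixed order of elimination in which the most frequent player appears $m$ times, the worst case is $r^{\Theta(\delta^{-(m-1)})}$, even if the rates are chosen with full knowledge of the game and the history.

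## 1. Introduction

Okamura, Kanaoka, Okada and Tomita [1] studied three linear reward-inaction ($L_{R-I}$) automata in a zero-sum game. At their equilibrium point $E_{III}$, one player has a dominant strategy, a second has one once the first is fixed, and the third makes a best reply. The players may come in any of six orders. The conclusion of [1] is convergence with positive probability, and its simulations suggest that later players learn more slowly. Neither the probability nor the time is estimated.

The mean motion of $L_{R-I}$ is the replicator equation [2, 3], which removes iteratively strictly dominated strategies [4]. Beggs [5] proved a corresponding result for Erev–Roth learning. The closest quantitative work is that of Wu, Xu and Yao [6]. They show that dual averaging with nonincreasing rates can need a time exponential in the number of strategies to carry out the elimination, and they give another algorithm that needs polynomial time. Their mechanism is also used here: a strategy loses weight during the early stages, and its recovery takes proportionally longer. Anagnostides, Panageas, Patris and Sandholm [7] use a related mechanism in potential games. For fictitious play they obtain a lower bound doubly exponential in the number of players.

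These lower bounds concern other algorithms and restricted learning rates. The present paper asks how much the automata of [1] can gain from *any* choice of rates, and gives three answers with matching upper and lower bounds.

1) If the order of elimination is known, the time is governed by the largest number of appearances of one player in that order. No adaptive choice of rates improves the order of the exponent (Theorem 1). In particular, three players can need a time doubly exponential in the number of strategies.

2) If the rate is common to the players, each level of dominance multiplies the logarithm of the worst-case time by a factor of order $1/\delta$ (Theorem 2).

3) If the order is unknown and the rates are preassigned, the best success probability follows the distribution of the number of descents of a random permutation, with error $O(r^{-1/2})$ (Theorem 3).

The third answer rests on an extremal property of periodic words. Words containing many permutations have been studied under a bound on their length [8, 9], and the relation between periodic words and descents is recalled in [9]. What is needed here is the exact maximum under a bound on the multiplicity of each letter, which appears to be new.

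Section 2 defines the schemes and Section 3 the game. Section 4 contains the theorems, and Section 5 two examples. The property of words is proved in the Appendix.

## 2. Formulation of Proportional Schemes

An automaton has outputs $1,\dots,r$ and a probability vector $P(t)=(p_1(t),\dots,p_r(t))$, $t=0,1,\dots$. Throughout, $P(0)$ is uniform. Let $\mathcal F_t$ denote the history of all players before play $t$, including any random numbers drawn so far.

Before play $t$ the automaton selects a table of probability vectors $U(i,x)$. If it then chooses output $i$ and receives response $x$ (0: reward, 1: penalty), it sets $P(t+1)=U(i,x)$. The table may depend on $\mathcal F_t$ and on the game.

**(Definition 1) Proportional scheme.** The scheme is *proportional* if for each $t$ there is an $\mathcal F_t$-measurable *rate* $\gamma(t)\ge0$ such that, for every vector $d\in[0,1]^r$ of reward probabilities and every $j$,

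$$\sum_i p_i\{d_iU_j(i,0)+(1-d_i)U_j(i,1)\}=p_j+\gamma(t)\,p_j\sum_i p_i(d_j-d_i). \tag{1}$$

Here $p_i=p_i(t)$. The *clock* of the automaton is $\tau(t)=\sum_{t'<t}\gamma(t')$.

For example, let $e_i$ be the $i$th unit vector, and suppose that the vectors

$$U(i,x)=P+\theta_x(e_i-P),\qquad \theta_0\ge\theta_1,$$

are stochastic. Then (1) holds with $\gamma=\theta_0-\theta_1$. The case $\theta_0=\beta$, $\theta_1=0$ is $L_{R-I}$ with parameter $\beta$. Letting $\theta_0,\theta_1$ depend on $P$ gives the nonlinear absolutely expedient schemes of Lakshmivarahan and Thathachar [10]. Erev–Roth learning with payoffs 0 and 1 also has this form. Steps need not be small. The wider class of absolutely expedient rules in [11] contains rules that are not proportional, and those are not covered.

We repeatedly use the maximal inequality [12]: a nonnegative supermartingale $Z$ satisfies $\Pr(\sup_t Z(t)\ge c)\le EZ(0)/c$.

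An output of very small probability is unlikely to be tried again. For $L_{R-I}$ this trap is classical [13, 14]. The following form applies to all proportional schemes.

**(Proposition 1)** Let $\sigma$ be a stopping time with $p_j(\sigma)\le\eta$ whenever $\sigma<\infty$.

(a) For a proportional scheme, the probability that $\sigma<\infty$ and $p_j(t)\ge1/2$ for some $t\in[\sigma,\sigma+T]$ is at most $(T+2)\eta$.

(b) For $L_{R-I}$ with constant $\beta$ and reward probabilities at least $1/4$, the probability that $\sigma<\infty$ and $p_j(t)>\eta$ for some $t>\sigma$ is at most $4\eta/\beta$.

*proof.* In (1), set $d_j=0$ and give the other $d_i$ their true values. The right side is then at most $p_j$. Dropping the term $i=j$ on the left gives

$$E\{p_j(t+1)\mathbf 1[j\text{ is not chosen at play }t]\mid\mathcal F_t\}\le p_j(t).$$

Let $W(k)=p_j(\sigma+k)$ if $\sigma<\infty$ and $j$ is not chosen at plays $\sigma,\dots,\sigma+k-1$, and let $W(k)=0$ otherwise. Then $W$ is a nonnegative supermartingale. The probability that $j$ is first chosen again at play $\sigma+k$ is $EW(k)\le\eta$. Also $\Pr(\sup W\ge1/2)\le2\eta$. This proves (a).

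In case (b), $EW(k)\le(1-\beta/4)^k\eta$, and $p_j$ cannot increase until $j$ is chosen. Summing over $k$ proves (b). Q.E.D.

## 3. N Person Zero-sum Game of Automata

There are $N\ge3$ automata $A_1,\dots,A_N$, each with $r$ outputs. Given $\mathcal F_t$, they choose their outputs independently. A play $y=(y_1,\dots,y_N)$ has payoffs $M^l(y)\in[-1,1]$ with $\sum_lM^l(y)=0$. As in [1], $A_l$ is rewarded with probability $(1+M^l(y))/2$. Its output $i$ therefore has reward probability

$$d_i^l(t)=\tfrac12\bigl(1+E\{M^l(i,y_{-l})\mid\mathcal F_t\}\bigr).$$

The rate and the clock of $A_l$ are written $\gamma_l$ and $\tau_l$.

Each game below has a unique equilibrium point $y^*$. Write $p^l_*(t)$ for the probability that $A_l$ assigns to $y^*_l$. The game is *learned by time $T$* if, at some $t\le T$, we have $p^l_*(t)\ge1/2$ for all $l$. This weak requirement strengthens the lower bounds. The schedules constructed below bring every $p_*^l$ to at least $1-\delta^2$.

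## 4. Collective Behavior of Automata

### ELIMINATION ORDER

**(Definition 2) Game of type $(w,\delta)$.** An *order* is a word $w=w_1\cdots w_n$ on $\{1,\dots,N\}$ in which every letter occurs and adjacent letters differ. A game has *type $(w,\delta)$* if it can be reduced to one play $y^*$ in $n$ stages, as follows. At stage $s$, player $w_s$ deletes some outputs. Each deleted output pays at least $\delta$ less than some retained output, against all remaining outputs of the opponents.

If $w$ is a permutation, the game is called *hierarchical*. For $N=3$ these are the games of [1] having $E_{III}$, with margin $\delta$ in the defining inequalities.

Let $m_l$ be the number of occurrences of $l$ in $w$, and let $m=\max_l m_l$. In this section we always assume

$$0<\delta\le\frac1{64nm}. \tag{2}$$

Put

$$R=\frac1{32nm\delta},\qquad S=\frac{100}{\delta},\qquad \rho=\sqrt{m/r},\qquad B=\max(r,1/\delta),$$

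$$T_k^-=\Bigl(\frac r{4m}\Bigr)^{R^k/2},\qquad T_k^+=B^{15S^k}. \tag{3}$$

By (2), $R\ge2$ and $B\ge64N$. For fixed $w$ and $k$, and for $r\ge1/\delta$, both numbers in (3) are $r^{\Theta(\delta^{-k})}$.

All the lower bounds use the following game.

**(Definition 3) Chain game $G_w$.** Let $r\ge16m$. Player $l$ has one output of each *rank* $1,\dots,m_l$, and its other outputs have rank 0. Let $\nu_s$ be the number of occurrences of $w_s$ in $w_1\cdots w_s$. Put $\xi_s=1$ if the output of player $w_s$ has rank at least $\nu_s$, and $\xi_s=0$ otherwise. Put $\xi_0=1$ and $h=1/(2n)$. For each $s$, player $w_s$ receives

$$f_s=\xi_s\{\delta-h(1-\xi_{s-1})\} \tag{4}$$

from a fixed player other than $w_s$ and (if $s>1$) $w_{s-1}$.

This game is zero-sum, and its payoffs lie in $[-1/2,1/2]$. What a player pays does not depend on its own output. Once $\xi_{s-1}=1$ on all remaining plays, rank $\nu_s$ beats rank $\nu_s-1$ by $\delta$. Hence $G_w$ has type $(w,\delta)$, and $y^*$ consists of the highest ranks.

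Let $a_s(t)=E\{\xi_s\mid\mathcal F_t\}$, with $\xi_s$ evaluated at play $t$. Let $t_s$ be the first $t$ with $a_s(t)\ge1/2$, so that $t_0=0$. Put

$$u=\frac1{32n},\qquad v=\frac{m\delta}2,\qquad \Lambda=\log\frac1{2\rho},\qquad x_l(t)=\frac{u\,\tau_l(t)}{2\Lambda}.$$

Then $R=u/(2v)$, $\Lambda\ge\log2$ and $T_k^-=\exp(\Lambda R^k)$.

**(Proposition 2)** Let the players of $G_w$ use any proportional schemes.

(a) Outside an event of probability at most $2N\rho$, if the game is ever learned, then $t_0<t_1<\dots<t_n<\infty$ and, for every $s\ge1$ and $l=w_s$,

$$x_l(t_s)\ge R\{1+x_l(t_{s-1})\}, \tag{5}$$

$$p^l_*(t_{s-1})\le\rho\exp\{-\Lambda x_l(t_{s-1})\}. \tag{6}$$

(b) Let $T\ge1$. Outside a further event of probability at most $3N\rho$, if the game is learned by time $T$, then

$$\exp\{\Lambda x_{w_s}(t_{s-1})\}<T\qquad(1\le s\le n). \tag{7}$$

*proof.* Fix $s$ and put $l=w_s$. Let $j$ be an output of $A_l$ of rank at least $\nu_s$, and let $i$ be one of rank less than $\nu_s$. By (4), $2(d^l_j-d^l_i)$ is a sum of at most $m$ terms $\delta-h(1-a_{s'-1})$, one of which has $s'=s$. Sum (1) over all such $j$. The terms in which both outputs have rank at least $\nu_s$ cancel, and we obtain

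$$E\{a_s(t+1)\mid\mathcal F_t\}\le a_s+\tfrac12\gamma_l\,a_s(1-a_s)\{m\delta-h(1-a_{s-1})\}. \tag{8}$$

The right side is always at most $a_se^{v\gamma_l}$. Since $m\delta\le h/4$, it is at most $a_se^{-u\gamma_l}$ for $t<t_{s-1}\wedge t_s$. Therefore

$$Z_s(t)=a_s(t)\exp\bigl\{u\tau_l(t\wedge t_{s-1})-v[\tau_l(t)-\tau_l(t\wedge t_{s-1})]\bigr\}, \tag{9}$$

stopped at $t_s$, is a nonnegative supermartingale. It starts at $a_s(0)\le\rho^2$. Outside an event of probability at most $\sum_s2^{1-\nu_s}\rho\le2N\rho$, we thus have

$$Z_s(t\wedge t_s)<2^{\nu_s-1}\rho\qquad\text{for all }s,t. \tag{10}$$

Suppose that (10) holds and that the game is learned. Since $p_*^{w_s}\le a_s$, every $t_s$ is at most the learning time. We prove $t_{s-1}<t_s$, (5) and (6) by induction on $s$.

Put $t^\circ=t_{s-1}\wedge t_s$. First,

$$x_l(t^\circ)\ge\nu_s-1.$$

This is trivial if $\nu_s=1$. Otherwise let $s'$ be the preceding stage of player $l$. Then $t_s\ge t_{s'}$ because $a_s\le a_{s'}$, and $t_{s-1}\ge t_{s'}$ by induction. The earlier instances of (5) give $x_l(t_{s'})\ge R^{\nu_s-1}\ge\nu_s-1$, as required.

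The right side of (10) is consequently at most $\rho e^{\Lambda x_l(t^\circ)}$. Evaluate (10) at $t_s$, using $a_s(t_s)\ge1/2$ and $2\rho=e^{-\Lambda}$. This gives

$$v\{\tau_l(t_s)-\tau_l(t^\circ)\}>\Lambda\{1+x_l(t^\circ)\}.$$

Hence $t_s>t^\circ=t_{s-1}$, and (5) follows. Evaluating (10) at $t_{s-1}$ gives (6). This proves (a).

For (b), apply Proposition 1(a) to each player at the first time when $p^l_*\le\rho/T$. The exceptional events have total probability at most $N(T+2)\rho/T\le3N\rho$. Outside them, learning by time $T$ requires every $p_*^l$ to stay above $\rho/T$ until the learning time. Now (6) gives (7). Q.E.D.

For the upper bounds, each player uses $L_{R-I}$ with a deterministic sequence of parameters in $\{0,\beta\}$. A player is *active* when its parameter is $\beta$. Put $z_l(t)=\tau_l(t)/\log B$. The next estimate uses a supermartingale made from ratios of probabilities, a device also found in [5].

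**(Proposition 3)** Consider one such player. Let $H\ge0$ and $\beta\le B^{-2H-6}$. Let $D$ be a set of outputs, and assign to each $i\in D$ an output $j(i)\notin D$. Let $t'$ be a fixed time with $z(t')\le H$, and let $\sigma\ge t'$ be a stopping time such that

$$d_{j(i)}(t)-d_i(t)\ge\delta/4\qquad(i\in D,\ t'\le t<\sigma). \tag{11}$$

Assume either that exactly one output lies outside $D$, or that $z(t)\le H$ for all $t<\sigma$. Then, with probability at least $1-1/B$, for all finite $t\in[t',\sigma]$,

$$\sum_{i\in D}p_i(t)\le B^{\,2+2z(t')-\delta\{z(t)-z(t')\}/8}. \tag{12}$$

The right side is at most $B^{-2}$ when $z(t)\ge(33/\delta)\{1+z(t')\}$.

*proof.* Since $1-\beta\ge e^{-2\beta}$, every output satisfies

$$p_j(t)\ge B^{-1-2z(t)}. \tag{13}$$

Put $Q=\sum_{i\in D}p_i/p_{j(i)}$. Then $Q\ge\sum_{i\in D}p_i$ and $Q(t')\le B^{1+2z(t')}$. With $b=\beta/(1-\beta)$, at an active play,

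$$E\Bigl\{\frac{p_i(t+1)}{p_j(t+1)}\Bigm|\mathcal F_t\Bigr\}
=\frac{p_i}{p_j}\Bigl(1+bd_i-\frac{bd_jp_j}{p_j+b}\Bigr)
\le\frac{p_i}{p_j}\Bigl\{1-b\Bigl(d_j-d_i-\frac b{p_j}\Bigr)\Bigr\}.$$

Let $\sigma'$ be the first time $t\ge t'$ at which some $p_{j(i)}(t)<B^{-2H-3}$. Before $\sigma'$ we have $b/p_{j(i)}\le2B^{-3}\le\delta/8$. Hence

$$Q(t)\exp[\delta\{\tau(t)-\tau(t')\}/8],$$

stopped at $\sigma\wedge\sigma'$, is a nonnegative supermartingale. With probability at least $1-1/B$ it stays below $B^{2+2z(t')}$.

On this event $\sigma'<\sigma$ is impossible. If only one output $j$ lies outside $D$, it would give $1/p_j(\sigma')=1+Q(\sigma')\le B^{2H+3}$. Under the other assumption it would contradict (13). This proves (12), and the last assertion follows by substitution. Q.E.D.

Two facts make Proposition 3 applicable.

*The gap (11).* In a game of type $(w,\delta)$, let $D$ consist of the outputs of player $w_s$ deleted in the first $s$ stages. By transitivity, each $i\in D$ is beaten by at least $\delta$ by some $j(i)\notin D$, against all opposing outputs that survive the first $s-1$ stages. Suppose that each opponent gives probability at most $B^{-2}$ to its outputs deleted in those $s-1$ stages. Some such output then occurs with probability $q\le N/B^2\le\delta/6$. The expected payoff difference is at least $\delta(1-q)-2q\ge\delta/2$, which gives (11).

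*Blocks.* Divide the active plays of each player into consecutive *blocks*, the $j$th ending when $z_l$ first reaches $S^j$. Each increment of $z_l$ is at most 1. At any time $t'$ up to the start of block $j$, therefore,

$$z_l(t')\le2S^{j-1},\qquad (33/\delta)\{1+z_l(t')\}\le S^j. \tag{14}$$

For the first $k$ blocks we take

$$H=2S^{k-1},\qquad \beta\le\beta_k:=B^{-10S^{k-1}}\le B^{-2H-6}.$$

When $\beta=\beta_k$, the total length of these blocks, over all players, is at most

$$2NS^k(\log B)/\beta_k\le B^{4+11S^{k-1}}\le T^+_{k-1}. \tag{15}$$

Here we used $2N\le B$, $\log B\le B$, $S\le B^2$ and $S^{k-1}\le B^{S^{k-1}}$.

### KNOWN ORDER

**(Theorem 1)** Let $w$ be any order, and assume (2).

(i) Let $r\ge16m$. Under any proportional schemes, even ones that depend on the game and on the whole history of all players, $G_w$ is learned by time $T^-_{m-1}$ with probability at most $5N\sqrt{m/r}$.

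(ii) There is a deterministic $L_{R-I}$ schedule, depending only on $w,\delta,r$, under which every game of type $(w,\delta)$ is learned by time $T^+_{m-1}$ with probability at least $1-n/B$.

*proof.* (i) For $m=1$, apply Proposition 1(a) with $\sigma=0$ and $\eta=1/r$. For $m\ge2$, let $s$ be the last stage of a player $l$ who occurs $m$ times. If the game is learned, then outside the exceptional events of Proposition 2, the preceding $m-1$ instances of (5) for this player give $x_l(t_{s-1})\ge R^{m-1}$. This contradicts (7) with $T=T^-_{m-1}$.

(ii) Take $k=m$ and $\beta=\beta_m$. For $s=1,\dots,n$ in turn, let player $w_s$ run its block number $\nu_s$ while the others are inactive. Call the stage successful if this player ends it with probability at most $B^{-2}$ on all its outputs deleted so far.

If the earlier stages were successful, (11) holds throughout the block. If this is the player's last stage, only one output is retained. Otherwise $z_{w_s}\le H$ throughout the block. By Proposition 3 and (14), stage $s$ is the first to fail with probability at most $1/B$. The time is bounded by (15). Q.E.D.

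For a hierarchical game $m=1$, so a known order permits polynomial time. A single repeated player, as in $w=1213$, already forces $\exp(\Omega(1/\delta))$ plays under every proportional scheme.

### COMMON RATE

For the rest of this section $w$ is a permutation, so $n=N$ and $m=1$. We first show that a player who has learned may remain active.

**(Proposition 4)** In a hierarchical game of type $(w,\delta)$, use a deterministic $L_{R-I}$ schedule with parameters in $\{0,\beta\}$, where $\beta\le\beta_k$. Suppose that there are fixed times $0=\vartheta_0\le\dots\le\vartheta_N$ such that one of the first $k$ blocks of player $w_s$ lies between $\vartheta_{s-1}$ and $\vartheta_s$, for every $s$. Then, with probability at least $1-N/B$, we have $p^l_*(t)\ge1-B^{-2}$ for all $l$ and all $t\ge\vartheta_N$, and $p^l_*(t)\to1$ for each player whose clock is unbounded.

*proof.* Apply Proposition 3 to player $w_s$, with $t'=\vartheta_{s-1}$ and with $D$ the set of its non-equilibrium outputs. Let $\sigma$ be the first time from $t'$ on at which one of $w_1,\dots,w_{s-1}$ has $p_*<1-B^{-2}$. Then (11) holds.

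With probability at least $1-N/B$, all $N$ conclusions (12) hold. On this event, induction on $s$ and (14) show that $\sigma=\infty$ and that $p^{w_s}_*\ge1-B^{-2}$ from $\vartheta_s$ on. The limit also follows from (12). Q.E.D.

**(Theorem 2)** Let $w$ be a permutation, and let $\delta\le1/(64N)$.

(i) Let $r\ge16$. Under proportional schemes with $\gamma_1(t)=\dots=\gamma_N(t)$, however this rate is chosen, $G_w$ is learned by time $T^-_{N-1}$ with probability at most $5N/\sqrt r$. Under $L_{R-I}$ with a common constant parameter $\beta\ge1/T^-_{N-1}$, the probability that it is *ever* learned is at most $5N/\sqrt r$.

(ii) Under $L_{R-I}$ with a common constant parameter $0<\beta\le\beta_N$, the automata converge to $y^*$ with probability at least $1-N/B$ in every hierarchical game of margin $\delta$. For $\beta=\beta_N$, the game is learned by time $T^+_{N-1}$ with at least this probability.

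*proof.* (i) The clocks coincide, so (5) gives $x_{w_N}(t_{N-1})\ge R^{N-1}$. The first assertion follows from (7).

For the second, (6) shows that, outside an event of probability $2N\rho$, learning requires $p_*^{w_N}$ to recover from a value at most $\rho/T^-_{N-1}$. By Proposition 1(b) this has probability at most $4\rho$, and $2N+4\le5N$.

(ii) The blocks of all players coincide. Apply Proposition 4 with $k=N$ and with $\vartheta_s$ the end of block $s$, and use (15). Q.E.D.

Thus for $E_{III}$, with $r\ge1/\delta$, the parameter must be as small as $r^{-\Theta(1/\delta^2)}$ in the worst case.

### UNKNOWN ORDER

The players in [1] do not know their places in the order. They might still improve on Theorem 2 by taking turns.

**(Definition 4) Preassigned rates.** The rates are *preassigned* if the whole array $(\gamma_l(t))$ is drawn before the first play. Its distribution may depend on $N,r,\delta$ and the horizon $T$, but not on the game, and the rates of different players may be correlated. Let

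$$V(T)=\sup\ \inf\ \Pr(\text{the game is learned by time }T).$$

The supremum is over proportional schemes with preassigned rates. The infimum is over all hierarchical zero-sum games with $N$ players, $r$ outputs each and margin $\delta$, in all $N!$ orders.

A *descent* of a permutation $w$ is an index $s$ with $w_s>w_{s+1}$. Let $F_N(k)$ be the fraction of permutations with fewer than $k$ descents. Thus $N!\,F_N(k)$ is a partial sum of Eulerian numbers.

**(Proposition 5)** A word in which each of the letters $1,\dots,N$ occurs at most $k$ times contains at most $N!\,F_N(k)$ permutations of these letters as subsequences. The periodic word $(12\cdots N)^k$ attains this number.

The proof is given in the Appendix.

**(Theorem 3)** Let $\delta\le1/(64N)$, $r\ge16$ and $k\ge1$. Then

$$V(T)\le F_N(k)+\frac{5N}{\sqrt r}\quad\text{for }T\le T^-_k,\qquad
V(T)\ge F_N(k)-\frac NB\quad\text{for }T\ge T^+_{k-1}. \tag{16}$$

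The second bound is achieved by $L_{R-I}$. In particular, for fixed $N$, $r=\lceil1/\delta\rceil$ and $k-1<\alpha<k$,

$$\lim_{\delta\to0}V\bigl(\exp(\delta^{-\alpha})\bigr)=F_N(k). \tag{17}$$

*proof.* For the first bound we turn the rates into a word. For each player $l$ and each $j=1,\dots,k$, place a letter $l$ at the first time when $x_l\ge R^j$, if there is one. Read the letters in time order, breaking ties by a fixed rule, and call the result $\omega$. Each letter occurs at most $k$ times in $\omega$, and the distribution of $\omega$ does not depend on the game.

Suppose that $G_w$ is learned by time $T_k^-$ and that the exceptional events of Proposition 2 do not occur. Fix $s$ and put $l=w_s$. Let $j\ge1$ be the least integer with $x_l(t_{s-1})<R^j$. By (7), $j\le k$. Also $1+x_l(t_{s-1})\ge R^{j-1}$, so (5) gives $x_l(t_s)\ge R^j$. A letter $w_s$ has therefore been placed in $(t_{s-1},t_s]$.

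These intervals are disjoint and increasing, so $w$ is a subsequence of $\omega$. Hence

$$\Pr(G_w\text{ is learned by time }T_k^-)\le\Pr(w\text{ is a subsequence of }\omega)+5N/\sqrt r.$$

Averaging over the $N!$ orders and applying Proposition 5 proves the first bound.

For the second bound, draw a uniformly random ordering $\pi$ of the players. With $\beta=\beta_k$, let them run one block each in the order $\pi$, for $k$ rounds. Whatever the true order $w$ is, it is a subsequence of $\pi^k$ with probability $F_N(k)$. In that case Proposition 4 applies, with $\vartheta_s$ the end of the block matched to $w_s$. The time is bounded by (15).

Finally, for $r=\lceil1/\delta\rceil$ and small $\delta$ we have $T^+_{k-1}\le\exp(\delta^{-\alpha})\le T^-_k$. This gives (17). Q.E.D.

The first values of (17) are shown in Table 1. For three players and large $r$, guessing the order succeeds with probability about $1/6$ in polynomial time, and preassigned rates do no appreciably better within $\exp(o(1/\delta))$ plays.

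Table 1. Limit of the best success probability within $\exp(\delta^{-\alpha})$ plays.

| | $0<\alpha<1$ | $1<\alpha<2$ | $2<\alpha<3$ | $\alpha>3$ |
|---|---|---|---|---|
| $N=3$ | 1/6 | 5/6 | 1 | 1 |
| $N=4$ | 1/24 | 1/2 | 23/24 | 1 |

## 5. Examples

The first example shows the dependence on the number of strategies. Let $N=3$, $m\ge2$, and

$$w=(123)^m,\qquad r=3600m,\qquad \delta=\frac1{96m^3}.$$

Then (2) holds, $R=m$ and $\rho=1/60$. By Theorem 1(i), every proportional scheme fails with probability at least $3/4$ to learn $G_w$ within

$$30^{\,m^{m-1}}=\exp\exp\{\Omega(r\log r)\}$$

plays. This has the optimal form. A three person game solved by pure dominance with margin $r^{-O(1)}$ has an order with $m\le r$ and $n\le3r$. After decreasing $\delta$ to satisfy (2), Theorem 1(ii) gives the time $\exp\exp\{O(r\log r)\}$.

The second example shows that the obstruction of Theorem 2 is already present with two outputs for each player, the size simulated in [1]. Table 2 is obtained from (4) with $w=123$ and $h=1/2$, where $\xi_s=1$ means that $A_s$ chooses output 1.

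Table 2. Payoff matrix with equilibrium point $E_{III}=(1,1,1)$ and margin $\delta$.

| $y_1$ | $y_2$ | $y_3$ | $M^1$ | $M^2$ | $M^3$ |
|---|---|---|---|---|---|
| 1 | 1 | 1 | $0$ | $0$ | $0$ |
| 1 | 1 | 2 | $\delta$ | $0$ | $-\delta$ |
| 1 | 2 | 1 | $1/2$ | $-\delta$ | $\delta-1/2$ |
| 1 | 2 | 2 | $\delta$ | $-\delta$ | $0$ |
| 2 | 1 | 1 | $-\delta$ | $\delta-1/2$ | $1/2$ |
| 2 | 1 | 2 | $0$ | $\delta-1/2$ | $1/2-\delta$ |
| 2 | 2 | 1 | $1/2-\delta$ | $0$ | $\delta-1/2$ |
| 2 | 2 | 2 | $0$ | $0$ | $0$ |

**(Proposition 6)** Let the players of Table 2 use $L_{R-I}$ with a common constant parameter $\beta>0$, and let $\delta$ and $\beta$ both tend to 0. The probability of convergence to $(1,1,1)$ tends to 0 if $\beta\ge\exp(-2^{-16}/\delta^2)$. It tends to 1 if $\beta\le\delta^{10^5/\delta^2}$.

*proof.* The second assertion is Theorem 2(ii). For the first, assume $\delta\le1/16$ and put $L=\min(1/\delta,\beta^{-1/2})$. Let $a_s=p^s_*$, and now let $t_s$ be the first time when $a_s\ge3/4$.

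Inequality (8) holds with $m=1$, $h=1/2$ and $\gamma_l=\beta$. Up to time $L/\beta$, the accumulated drift of $a_s$ is therefore at most $1/8$. The variance of its martingale part is at most $\beta L\le\sqrt\beta$. By Kolmogorov's inequality for martingales, $\beta t_s>L$ for $s=1,2,3$, except with probability at most $192\sqrt\beta$.

With the new $t_s$, the stopped processes (9) are supermartingales for $u=1/128$ and $v=\delta/2$. Except with probability at most $2e^{-uL/2}$, both $Z_2$ and $Z_3$ stay below $\frac12e^{uL/2}$.

Suppose that none of these exceptions occurs and that the automata converge to $(1,1,1)$. Evaluating $Z_s$ at $t_s$, for $s=2,3$, gives

$$v\beta\{t_s-(t_{s-1}\wedge t_s)\}>uL/2.$$

Hence $t_1<t_2<t_3$ and $\beta t_2>uL/\delta$. Evaluating $Z_3$ at $t_2$ gives

$$a_3(t_2)\le e^{-u\beta t_2/2}\le\exp(-2^{-15}L/\delta).$$

By Proposition 1(b), the probability of convergence is at most

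$$192\sqrt\beta+2e^{-L/256}+\frac4\beta\exp(-2^{-15}L/\delta).$$

The first two terms tend to 0. The last is at most $4\exp(-2^{-16}/\delta^2)$ if $L=1/\delta$, and at most $(4/\beta)\exp(-2^{-15}\beta^{-1/2})$ otherwise. Both bounds tend to 0. Q.E.D.

## 6. Conclusions

When the dominances have a margin, the positive probability obtained in [1] for $E_{III}$ can be raised close to one, and the result extends to $N$ players. For proportional schemes with a uniform start, fixed $N$ and $r\ge1/\delta$, the worst-case cost is $r^{\Theta(\delta^{-(N-1)})}$ plays if the rate is common. The same is true for separate preassigned rates when the order is unknown, and shorter horizons then give the Eulerian probabilities of Theorem 3. Knowledge of the order removes the exponential cost exactly when no player appears in it twice.

Two questions remain open.

1) What are the exact heights of the staircase for a fixed small $r$, where guessing an output has an appreciable chance of success?

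2) What is the best learning time for absolutely expedient schemes that are not proportional?

## Appendix

### Proof of Proposition 5

Define a symmetric function $g$ on finite lists of nonnegative integers. It is 1 on the empty list and 0 on every list containing a zero. For positive entries, $g(c_1,\dots,c_N)$ is the maximum, over all rearrangements of the list, of

$$\Phi(c_1,\dots,c_N)=\sum_{a=1}^Ng(c_1-1,\dots,c_{a-1}-1,c_{a+1},\dots,c_N). \tag{A1}$$

By induction, $g$ is nondecreasing in each entry.

*Step 1. A word with letter multiplicities $c_1,\dots,c_N$ contains at most $g(c_1,\dots,c_N)$ permutations.*

We may assume that all letters occur, and number them in order of first appearance. The permutations beginning with $a$ correspond to the permutations contained in a *reduced word*: the part after the first $a$, with all further letters $a$ removed. In this reduced word each of $1,\dots,a-1$ has lost at least one occurrence. Induction, monotonicity and (A1) give the claim.

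*Step 2. The following two statements hold for every $N$.*

- $(\mathrm I_N)$ For positive entries, the nonincreasing arrangement maximizes (A1).
- $(\mathrm{II}_N)$ For every list $C$ of $N-1$ nonnegative integers and every $c\ge1$,
$$g(C,c+1)+g(C,c-1)\le2g(C,c).$$

For $N=1$ both hold, since $g(c)=\min(c,1)$. Let $N\ge2$ and assume $(\mathrm{II}_{N-1})$.

Suppose that an entry $c$ is immediately followed by a larger entry $c'$. Exchanging them changes only two terms of (A1). Let $C$ consist of the earlier entries, each decreased by 1, together with the later entries. The exchange increases $\Phi$ by

$$\{g(C,c)-g(C,c-1)\}-\{g(C,c')-g(C,c'-1)\},$$

which is nonnegative by $(\mathrm{II}_{N-1})$. This proves $(\mathrm I_N)$.

For $(\mathrm{II}_N)$ we may take $C=(c_1,\dots,c_{N-1})$ positive and nonincreasing. Put

$$C_a=(c_1-1,\dots,c_{a-1}-1,c_{a+1},\dots,c_{N-1}).$$

If $c$ is inserted after the first $i$ entries of $C$, then (A1) becomes

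$$\Phi_i(c)=K_i+\sum_{a\le i}g(C_a,c)+\sum_{a>i}g(C_a,c-1), \tag{A2}$$

where $K_i\ge0$ does not depend on $c$.

Let $i$ be the number of entries of $C$ that are at least $c+1$, and let $j\ge i$ be the number that are at least $c-1$. By $(\mathrm I_N)$,

$$g(C,c+1)=\Phi_i(c+1),\qquad g(C,c-1)\le\Phi_j(c-1).$$

For $c=1$ the second inequality needs a separate check. In that case $j=N-1$, the last sum in (A2) is empty, and $\Phi_j(0)\ge0=g(C,0)$.

We claim that

$$\Phi_i(c+1)+\Phi_j(c-1)\le\Phi_i(c)+\Phi_j(c). \tag{A3}$$

The constants $K_i,K_j$ cancel. Compare the remaining terms for each $a$.

- For $a\le i$, use $(\mathrm{II}_{N-1})$ for the list $C_a$ at $c$.
- For $i<a\le j$, both sides contribute $g(C_a,c)+g(C_a,c-1)$.
- For $a>j$, which requires $c\ge2$, use $(\mathrm{II}_{N-1})$ for the list $C_a$ at $c-1$.

This proves (A3). Its right side is at most $2g(C,c)$, so $(\mathrm{II}_N)$ holds.

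*Step 3. Periodic words attain the bound.*

Call a word *cyclic* if it is an initial segment of the infinite repetition of some ordering of its alphabet. We show by induction that a cyclic word with multiplicities $c_1,\dots,c_N$ contains exactly $g(c_1,\dots,c_N)$ permutations.

If a letter is missing, both numbers are 0. Otherwise the multiplicities are nonincreasing in order of first appearance. Each reduced word of Step 1 is again cyclic, and its multiplicities are exactly those in the corresponding term of (A1). The claim follows from the induction hypothesis and $(\mathrm I_N)$.

Thus $(12\cdots N)^k$ contains $g(k,\dots,k)$ permutations. By Step 1 and monotonicity, no word with multiplicities at most $k$ contains more. Finally, when a permutation is embedded greedily in the periodic word, a new period begins exactly at each descent. Hence $g(k,\dots,k)=N!\,F_N(k)$. Q.E.D.
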